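# Forecast Reconciliation on Networks without Path Enumeration: A Complexity Dichotomy for Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In forecast reconciliation on a network, every path carries a time series, and the series on vertices and edges are sums of these. A small network can have exponentially many paths. We ask for which loss functions the forecasts on all source–sink paths of an acyclic network can be reconciled in time polynomial in the size of the network.

We answer this for every coercive convex semialgebraic loss. Reconciliation to high accuracy takes polynomial time if the convex conjugate of the loss is a polynomial, or is analytic in the interior of a domain smaller than the real line. In every other case it is #P-hard. Among the $\ell_p$ losses with rational $p\ge1$, the tractable ones are
$$p=2,\ \tfrac43,\ \tfrac65,\ \tfrac87,\ \dots\qquad\text{and}\qquad p=1 .$$
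Huber and quantile losses are tractable, while asymmetric squared loss is hard. A second dichotomy covers non-negative reconciliation, where even least squares is hard.

We also show that unconstrained least squares reconciliation is a single electrical flow, computable in nearly linear time in the size of the network. For the hard $\ell_p$ losses we give a fully polynomial randomized approximation scheme.

## 1 Introduction

A logistics operator forecasts the volume at each facility, on each lane, and along each route. Forecasts made separately do not add up, and reconciliation moves them to the nearest values that do. Sharma, Estella Aguerri and Guimarans [1] formalize this as Hierarchical Flow Reconciliation (HFR), in which paths are the bottom-level series and vertices and edges are aggregates.

The programs in [1] have one variable for each observed path. For convex losses they can be solved in time polynomial in the length of that list. However, [1] also notes that paths multiply quickly and that their forecasts become sparse, and it states running times in terms of vertices and edges alone. The distinction matters once every route is allowed to carry volume. Twenty layers of ten facilities, with consecutive layers fully connected, have 1,900 lanes and $10^{20}$ routes.

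We therefore ask: **for which losses can all routes be reconciled without listing them?** Our results are as follows.

1. We classify every coercive convex semialgebraic loss as polynomial-time or #P-hard. For example, $\ell_{4/3}$ and $\ell_2$ are tractable, while $\ell_{3/2}$ and $\ell_4$ are hard.
2. We classify the same losses when forecasts must be non-negative. Among symmetric losses, only multiples of absolute error are then tractable.
3. We reduce least squares reconciliation to one Laplacian system of the size of the network, with a closed formula for every route forecast.
4. We show that polynomially many sampled routes approximate $\ell_p$ reconciliation within a factor $1+\varepsilon$.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the dichotomies and the electrical flow theorem, and Section 5 treats approximation. Section 6 works through an example. Sections 7 and 8 give open questions and conclusions. Proofs are in the appendices.

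## 2 Background and Related Work

Least squares reconciliation goes back to the optimal combination method [2] and its extension MinT [3]. Variants use structural weights [4], non-negativity constraints [5], or Huber and absolute losses [6]. Fast algorithms exist for hierarchical and grouped structures [7], and recent work reconciles more than four billion forecasts [8]. Like [1], these methods store every bottom-level series.

Convex optimization over an implicit set is closely tied to counting. Singh and Vishnoi [9] use duality and the ellipsoid method to prove an equivalence between the two for entropy. We follow their plan and let the objective vary. The closest hardness result that we know is due to Gopalan, Nisan and Roughgarden [10]. They prove that optimizing over Chow parameters is #P-hard, which amounts to the case $g(t)=|t|$ of our Lemma 4. Even integer exponents also play an exceptional role in subspace sketching [11].

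Our algorithms borrow several tools. Dynamic programming for moments of path weights is standard [12]. Passing Chebyshev interpolants between scales comes from fast multipole methods [13]. Lemma 5 is a linear analogue of the junction tree factorization of a Markov chain [14]. We also use Laplacian solvers [15] and importance sampling for $\ell_p$ regression [16].

We know of no earlier classification of losses for reconciliation over an implicit set of paths.

## 3 Hierarchical Forecasting on Complete Route Sets

**Definition 1 (Complete Route Set).** Let $G=(V,E)$ be a directed acyclic graph without isolated vertices. A *route* is a directed path from a source to a sink, and $\mathcal P$ is the set of all routes. A vertex is *inner* if it is neither a source nor a sink. Put $U=V\cup E$ and $m=|U|$. Let $N_a\ge1$ be the number of routes containing $a\in U$. The flow aggregation matrix of [1] is
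$$\mathbf S=\begin{pmatrix}\mathbf A\\ \mathbf I\end{pmatrix},$$
where $\mathbf A\in\{0,1\}^{U\times\mathcal P}$ records the vertices and edges of each route. There are $n=m+|\mathcal P|\le2^{m+1}$ series. For $\lambda\in\mathbb R^U$ we write $\lambda(P)=\sum_{a\in P}\lambda_a$.

**Definition 2 (Admissible Loss).** A function $\rho:\mathbb R\to[0,\infty)$ is *admissible* if:

1. it is convex, $\rho(0)=0$, and $\rho(x)\to\infty$ as $|x|\to\infty$;
2. it is semialgebraic, meaning that its graph is a Boolean combination of polynomial inequalities with rational coefficients.

Its *conjugate* is $\varphi(t)=\sup_x\,(tx-\rho(x))$. Its *slope interval* is $I=(\alpha,\beta)$, where $\alpha<0<\beta$ are the possibly infinite limits of $\rho(x)/x$ at $-\infty$ and $+\infty$. This is the interior of the set on which $\varphi$ is finite.

**Definition 3 (Regular Loss).** An admissible loss is *regular* if either

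1. $I=\mathbb R$ and $\varphi$ is a polynomial, or
2. $I\ne\mathbb R$ and $\varphi$ is real analytic on $I$.

The second case allows singularities at the endpoints of $I$.

**Problem 1 (Complete HFR).** Fix an admissible loss $\rho$. The input consists of $G$, an accuracy parameter $\tau$ in unary, and rational base forecasts $\hat y$ for all of $U$ and for a list $K$ of routes. Unlisted routes have base forecast zero. Let
$$\mathrm{OPT}=\min_{x\in\mathbb R^{\mathcal P}}\ \sum_{i\in U\cup\mathcal P}\rho\big((\mathbf Sx)_i-\hat y_i\big).$$
Output OPT to within $2^{-\tau}$, and a description of some $x$ whose loss is at most $\mathrm{OPT}+2^{-\tau}$. The description must yield any requested coordinate of $\tilde y=\mathbf Sx$, to any number of bits, in polynomial time.

## 4 Properties of Complete HFR

> **Algorithm 1: Reconciliation without path enumeration**
>
> **Require:** network $G$, base forecasts $\hat y$, regular loss $\rho$, accuracy $\tau$
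>
> 1. Compute the incoherence $d=\hat y_U-\mathbf A\hat y_{\mathcal P}$.
> 2. Set $\eta=2^{-\tau}/(8n)$ and $\psi(t)=\varphi'(t)+\eta\sum_\gamma(\gamma-t)^{-1}$, where $\gamma$ ranges over the finite endpoints of $I$.
> 3. Find $\lambda\in\mathbb Q^U$ with $\sum_{P\ni a}\psi(\lambda(P))-\psi(-\lambda_a)\approx d_a$ for all $a\in U$, using Lemmas 2 and 3.
> 4. Return $\lambda$. The forecast for route $P$ is $\hat y_P+\psi(\lambda(P))$.

The difficulty lies in the exponentially long sums of Step 3. Regularity is what allows them to be evaluated, and we show that no other method avoids this obstacle. Hardness is always under polynomial-time Turing reductions. Proofs are in Appendix A.

### 4.1 Hardness and Tractability

**Theorem 1 (Loss Dichotomy).** *Let $\rho$ be admissible.*

1. *If $\rho$ is regular, Complete HFR is solvable in deterministic polynomial time.*
2. *Otherwise, computing OPT to within $2^{-\tau}$ is #P-hard, even on series-parallel networks with non-negative base forecasts and $|K|=2$. If $\rho$ is also strictly convex and differentiable, then computing the optimal vertex and edge forecasts to within $2^{-\tau}$ is #P-hard on the same instances.*

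The loss $|x|$ has $\varphi=0$ on $I=(-1,1)$. For $p>1$, the loss $|x|^p/p$ has $\varphi(t)=|t|^q/q$ on $\mathbb R$, where $q=p/(p-1)$. This is a polynomial exactly when $q$ is an even integer.

**Corollary 1 ($\ell_p$ Dichotomy).** *Fix a rational $p\ge1$. Complete HFR with $\ell_p$ loss is solvable in polynomial time if $p=1$ or $p=2k/(2k-1)$ for a positive integer $k$. It is #P-hard otherwise.*

### 4.2 Non-Negative Reconciliation

Requiring non-negative forecasts moves the boundary.

**Theorem 2 (Non-Negative Dichotomy).** *Let $\rho$ be admissible, and add the constraint $x\ge0$ to Complete HFR. If $\rho$ is linear on $[0,\infty)$, the problem is solvable in polynomial time. Otherwise, the hardness statements of Theorem 1(2) hold for it.*

**Table 1: Common loss functions. Parameters are fixed rationals.**

| Loss $\rho(x)$ | $I$ | $\varphi(t)$ on $I$ | Unconstrained | Non-negative |
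|---|---|---|---|---|
| Absolute or quantile | bounded | $0$ | polynomial time | polynomial time |
| $x^2/2$ | $\mathbb R$ | $t^2/2$ | polynomial time | #P-hard |
| $\frac34\lvert x\rvert^{4/3}$ | $\mathbb R$ | $t^4/4$ | polynomial time | #P-hard |
| Huber, threshold $c$ | $(-c,c)$ | $t^2/2$ | polynomial time | #P-hard |
| $\sqrt{1+x^2}-1$ | $(-1,1)$ | $1-\sqrt{1-t^2}$ | polynomial time | #P-hard |
| $\frac23\lvert x\rvert^{3/2}$ | $\mathbb R$ | $\lvert t\rvert^3/3$ | #P-hard | #P-hard |
| $x^4/4$ | $\mathbb R$ | $\frac34\lvert t\rvert^{4/3}$ | #P-hard | #P-hard |
| Asymmetric squared | $\mathbb R$ | two quadratic pieces | #P-hard | #P-hard |
| $\max(\lvert x\rvert-1,0)$ | $(-1,1)$ | $\lvert t\rvert$ | #P-hard | #P-hard |

### 4.3 Relationship to MinT and Electrical Flows

For squared loss the routes can be eliminated exactly. Consider MinT with a diagonal covariance matrix, in which routes have variance $1$ and $a\in U$ has variance $1/w_a>0$:
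$$\min_x\ \|x-\hat y_{\mathcal P}\|_2^2+\sum_{a\in U}w_a\big((\mathbf Ax)_a-\hat y_a\big)^2. \tag{1}$$
Call $f\in\mathbb R^U$ a *flow* if $f_v$ equals the total on incoming edges at every non-source $v$, and the total on outgoing edges at every non-sink $v$. Flows may have either sign.

**Theorem 3 (Electrical Flow Equivalence).** *Let $d=\hat y_U-\mathbf A\hat y_{\mathcal P}$, and define*
$$R_e=w_e+\frac1{N_e}\quad(e\in E),\qquad R_v=w_v-\frac1{N_v}\quad(v\text{ inner}),$$
*with $R_v=w_v$ at sources and sinks.*

1. *A unique flow $f$ minimizes $\sum_a(R_af_a^2-2w_ad_af_a)$. The solution of (1) is*
$$\tilde y_U=\mathbf A\hat y_{\mathcal P}+f,\qquad \tilde y_P=\hat y_P+\sum_{e\in P}\frac{f_e}{N_e}-\sum_{\text{inner }v\in P}\frac{f_v}{N_v}.$$
2. *If $w_v\ge1/N_v$ at every inner vertex, then $f$ is obtained from one Laplacian system with $O(m)$ non-zero entries.*
3. *If all $w_a=1$, then $f$ can be computed from $d$, with Euclidean error at most $\varepsilon\|d\|_2$, in $m\log^{O(1)}(m)\log(2/\varepsilon)$ expected arithmetic operations.*

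The bottom-up forecast at $v$ has variance $N_v$. The condition in part 2 therefore says that the direct forecast at each inner vertex is at least as accurate as the bottom-up one. The structural weights of [4] meet it with equality.

Part 3 concerns the least squares objective of [1]. For complete route sets, it improves on the bounds stated there, which are $O(|V|^2\log|V|)$ for sparse networks and $O(|V|^4)$ for dense ones.

## 5 Efficient Approximations

The hardness in Corollary 1 concerns running times polynomial in the number of bits of accuracy. A polynomial dependence on $1/\varepsilon$ is achievable. The proof is in Appendix B.

**Theorem 4 (Route Sampling).** *Fix a rational $p>1$ and let $q=p/(p-1)$. For $\ell_p$ loss and $0<\varepsilon<1$, there is an algorithm that samples $O(m^{q+2}\varepsilon^{-2}\log(2/\varepsilon))$ routes and runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $0.9$, it returns*

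1. *OPT within a factor $1+\varepsilon$, and*
2. *vertex and edge forecasts that extend to a coherent forecast of loss at most $(1+\varepsilon)\mathrm{OPT}$.*

## 6 A Worked Example

Two warehouses feed a hub, which feeds two stores, so there are four routes. With unit weights, the resistances are $1$ at warehouses and stores, $3/2$ on edges, and $3/4$ at the hub.

Suppose the base forecasts are coherent except that the hub forecast is too high by $13$. By symmetry, an adjustment $t$ at the hub puts $t/2$ on every other element of $U$. The objective of Theorem 3 is then $\frac{13}4t^2-26t$, so $t=4$. Each route rises by $\frac22+\frac22-\frac44=1$. As a check, raising every route by $z$ costs $4z^2+8(2z)^2+(4z-13)^2$, which is minimized at $z=1$.

## 7 Future Research Directions

First, Algorithm 1 relies on the ellipsoid method, and we have not tested it experimentally. A practical algorithm for Huber loss would be useful.

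Second, the criterion may change beyond semialgebraic losses, because route sums of exponentials also satisfy short recursions.

Third, inaccurate vertex forecasts give negative resistances in Theorem 3. The problem remains convex, but we do not know whether it can still be solved in nearly linear time.

## 8 Conclusion

Whether all routes of an acyclic network can be reconciled without listing them is decided by the conjugate of the loss. Among $\ell_p$ losses, the tractable exponents form a sequence decreasing from $2$ to $1$, together with its limit. Non-negativity leaves only the losses that charge upward adjustments linearly. For unconstrained least squares, the whole route hierarchy reduces to a correction of $\pm1/N_a$ in the resistances of the original network.

## Appendix A: Properties of Complete HFR

Constants may depend on the fixed loss. Unmarked norms are Euclidean, $t_+=\max(t,0)$, and "poly" denotes a fixed polynomial in the input size.

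### A.1 Standard Tools and Duality

The function $\varphi$ is semialgebraic on $I$, as are $\rho'$ and $\varphi'$ where they exist. We use the following facts about a fixed continuous semialgebraic function $g$ on an open interval $J$. They come from quantifier elimination [17] and the Newton–Puiseux theorem.

**(S1)** The function $g$ is analytic outside a finite set. These exceptional points and the finite endpoints of $J$ are algebraic. On each side of such a point $t_0$, the value $g(t_0\pm s)$ is given for small $s>0$ by a convergent Puiseux series. This is a series in a root of $s$ with finitely many negative powers. The same holds for $g(\pm1/s)$ at an infinite end.

**(S2)** Consequently there is a constant $C$ with the following property. If $B\ge1$, and $t,t'\in J$ have absolute value at most $2^B$ and distance at least $2^{-B}$ from $\mathbb R\setminus J$, then
$$|g(t)|\le2^{CB},\qquad |g(t)-g(t')|\le2^{CB}|t-t'|^{1/C}.$$
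Such values can be approximated in polynomial time by bisection, and real arguments can be rounded to polynomially many bits. By Liouville's inequality, a $B$-bit rational in $J$ has distance at least $2^{-O(B)}$ from the endpoints.

We use two forms of the ellipsoid method [18, Theorems 3.2.1 and 4.3.13].

**(E1)** Suppose an unknown ball of given radius lies inside a given ball. Suppose a procedure, on rational input $w$, either halts or returns a rational $c\ne0$ with $\langle c,w'-w\rangle\le0$ for all $w'$ in the unknown ball. Then an input on which it halts can be found in oracle-polynomial time.

**(E2)** A finite convex function that can be evaluated to any accuracy can be minimized to within $2^{-\tau}$, over a given ball or rational polytope, in oracle-polynomial time.

Substituting $x=\hat y_{\mathcal P}+z$ gives $\mathrm{OPT}=F(d)$, where
$$F(d)=\min_z\ \sum_P\rho(z_P)+\sum_a\rho\big((\mathbf Az)_a-d_a\big).$$
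This function is finite and convex on $\mathbb R^U$. Comparison with $z=0$ shows that optimal adjustments have size at most $2^{\rm poly}$. For $\lambda\in\mathbb R^U$ define
$$u_P(\lambda)=\lambda(P),\qquad u_a(\lambda)=-\lambda_a,\qquad \Phi(\lambda)=\sum_{i\in U\cup\mathcal P}\varphi(u_i(\lambda)).$$

**Lemma 1 (Duality).** *We have $\Phi(\lambda)=\sup_d\,(\langle\lambda,d\rangle-F(d))$. If $\rho$ is differentiable, so is $F$, and $\nabla F(d)_a=-\rho'(r_a)$, where $r=\mathbf Az-d$ for an optimal $z$. Both statements remain true if $z_P\ge0$ is imposed on some routes and their terms in $\Phi$ are replaced by $\varphi(\lambda(P)_+)$.*

*Proof.* In the variables $z$ and $r=\mathbf Az-d$, the supremum is that of
$$\sum_P\big(\lambda(P)z_P-\rho(z_P)\big)+\sum_a\big(-\lambda_ar_a-\rho(r_a)\big).$$
It separates into the terms of $\Phi$. For constrained routes, use $\sup_{z\ge0}(tz-\rho(z))=\varphi(t_+)$.

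Now fix an optimal $z$ for $d$. Its cost, viewed as a function of $d$, is a differentiable upper bound on $F$ that is tight at $d$. Every subgradient of $F$ at $d$ therefore equals the gradient of this bound. ∎

**Lemma 2 (Near-Stationary Points).** *Let $h$ be convex and differentiable on an open convex set $\Omega\subseteq\mathbb R^m$, and let $0<s,\sigma\le1\le R$ be given rationals. Suppose $h$ has a minimizer $w^*$ with $\|w^*\|\le R$. Suppose also that the closed ball of radius $s$ around $w^*$ lies in $\Omega$, and that $h\le h(w^*)+\sigma s$ on it. From a separation oracle for $\Omega$ and an oracle approximating $\nabla h$, one can find in oracle-polynomial time a rational $w\in\Omega$ with $\|w\|\le2R$ and $\|\nabla h(w)\|\le4\sigma$.*

*Proof.* Apply (E1) to the ball of radius $s/4$ around $w^*$. If $\|w\|>2R$, return $c=w$. If $w\notin\Omega$, use the separation oracle. Otherwise let $g=\nabla h(w)$ and compute $c$ with $\|c-g\|\le\sigma s/(8R)$. Halt if $\|c\|\le3\sigma$.

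If we do not halt, then $\|g\|\ge2\sigma$. By convexity,
$$\sigma s\ge h(w^*+sg/\|g\|)-h(w)\ge\langle g,w^*-w\rangle+s\|g\|.$$
Hence $\langle g,w^*-w\rangle\le-s\|g\|/2$. Every $w'$ in the small ball has $\|w'-w\|\le4R$, so
$$\langle c,w'-w\rangle\le-s\|g\|/4+\sigma s/2\le0.$$
Thus $c$ is a valid answer. ∎

### A.2 Computing Reconciled Forecasts

Write $Z_g(\lambda)=\sum_Pg(\lambda(P))$.

**Lemma 3 (Tractable Route Sums).** *Fix a semialgebraic function $g$ on $I$. Suppose $g$ is a polynomial, or $I\ne\mathbb R$ and $g$ is analytic on $I$. Given $G$ and a rational $\lambda$ with all $\lambda(P)\in I$, one can compute $Z_g(\lambda)$ to within $2^{-\tau}$ in polynomial time. The same holds for the sum over routes containing a given $a\in U$.*

*Proof.* The routes through $a$ are the complete route set of the subgraph they span, so it suffices to treat $Z_g$.

*Step 1: A recursion.* Let $Z_v(t)=\sum_Qg(t+\lambda(Q))$, where $Q$ ranges over paths from $v$ to a sink. At a sink, $Z_v(t)=g(t+\lambda_v)$. At other vertices,
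$$Z_v(t)=\sum_{e=(v,v')}Z_{v'}(t+\lambda_v+\lambda_e). \tag{2}$$
The answer is the sum of $Z_v(0)$ over sources. If $g$ is a polynomial, we run (2) exactly on each of its monomials. Assume from now on that $I\ne\mathbb R$ and $g$ is analytic.

*Step 2: Derivative bounds.* Let $\delta(t)$ be the distance from $t$ to $\mathbb R\setminus I$. There are constants $\kappa\in(0,1)$ and $C$ such that, for every $t\in I$, the function $g$ extends holomorphically to the disc of radius $\kappa\delta(t)$ around $t$, with modulus at most $C(\delta(t)+1/\delta(t))^C$. Near the two ends of $I$ this follows from the series in (S1). On the remaining compact interval it follows from analyticity.

Let $J$ be the convex hull of the route weights $\lambda(P)$. By (S2), $2^{-B}\le\delta\le2^B$ on $J$ for some $B=\mathrm{poly}$.

Let $J_v$ be the convex hull of the weights of paths from a source to $v$, with $\lambda_v$ omitted. For $t\in J_v$, every $t+\lambda(Q)$ lies in $J$, and each argument on the right of (2) lies in $J_{v'}$. Put
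$$\delta_v(t)=\min_Q\delta(t+\lambda(Q))=\min\Big(t+\min_Q\lambda(Q)-\alpha,\ \ \beta-t-\max_Q\lambda(Q)\Big).$$
Cauchy's estimate gives a number $M=2^{\rm poly}$, independent of $k$, such that
$$|Z_v^{(k)}(t)|\le M\,k!\,(\kappa\delta_v(t))^{-k}\qquad(t\in J_v,\ k\ge0). \tag{3}$$

*Step 3: Compression.* The function $\delta_v$ is the distance to the nearer of at most two points, and it takes values in $[2^{-B},2^B]$ on $J_v$. A geometric subdivision therefore splits $J_v$ into $O(B)$ rational intervals $T$ with $|T|\le\kappa\min_T\delta_v$. It can be computed from shortest and longest paths. By (3), interpolating $Z_v$ at the $k$ Chebyshev nodes of $T$ has error at most
$$\frac{2(|T|/4)^k}{k!}\max_T|Z_v^{(k)}|\le2M4^{-k}.$$
The Lebesgue constant of these nodes is at most $k$. Errors in the nodal values are thus amplified by a factor of at most $k$.

*Step 4: Error propagation.* Process the vertices in reverse topological order, storing one interpolant per interval. If $J_v$ is a point, store one value. Obtain nodal values from $g$ at sinks, and from (2) and the stored interpolants elsewhere. The uniform errors $\varepsilon_v$ on $J_v$ satisfy
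$$\varepsilon_v\le3M4^{-k}+k\sum_{(v,v')\in E}\varepsilon_{v'}.$$
Here the extra $M4^{-k}$ covers the rounding of nodes, values and coefficients. By (3) for the first derivative, polynomially many bits suffice for this. The final error is at most $3M4^{-k}(1+km)^{m+1}$, which is below $2^{-\tau}$ for some $k=\mathrm{poly}$. ∎

**Proof of Theorem 1(1).**

*Step 1: A barrier problem.* Let $\eta$, $\psi$ and $\gamma$ be as in Algorithm 1, and put $b(t)=-\sum_\gamma\log(1-t/\gamma)$. Then $\psi=\varphi'+\eta b'$. On $\Omega=\{\lambda:u_i(\lambda)\in I\text{ for all }i\}$ define
$$h(\lambda)=\Phi(\lambda)+\eta\sum_ib(u_i(\lambda))-\langle\lambda,d\rangle.$$
The set $\Omega$ is open and convex and contains $0$. Checking the coordinates of $\lambda$ and a shortest and a longest route gives a separation oracle. The gradient is
$$\nabla h(\lambda)_a=\sum_{P\ni a}\psi(\lambda(P))-\psi(-\lambda_a)-d_a.$$
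It is computable by Lemma 3, applied to $\varphi'$ and $b'$.

*Step 2: Locating a minimizer.* Let $D=\|d\|_\infty+1$ and $c_0=\lceil\max(\rho(D),\rho(-D))\rceil$. Since $\varphi\ge0$ and $\varphi(t)\ge D|t|-c_0$,
$$\Phi(\lambda)-\langle\lambda,d\rangle\ge\|\lambda\|_1-mc_0. \tag{4}$$
The barrier tends to $+\infty$ at the boundary of $\Omega$ and decreases at most logarithmically at infinity. So $h$ has a minimizer $\lambda^*$.

Expand $\langle\nabla h(\lambda^*),\lambda^*\rangle=0$. Using (4), $t\varphi'(t)\ge\varphi(t)$ and $t/(\gamma-t)=\gamma/(\gamma-t)-1$, we obtain
$$\|\lambda^*\|_1+\eta\sum_{i,\gamma}\frac{\gamma}{\gamma-u_i(\lambda^*)}\le mc_0+2\eta n\le R:=mc_0+1.$$
All summands are positive. Hence $\|\lambda^*\|\le R$, and each $u_i(\lambda^*)$ is at distance at least $\eta|\gamma|/R$ from $\gamma$.

By (S2), for any $\sigma=2^{-\rm poly}$ there is $s=2^{-\rm poly}$ such that the ball of radius $s$ around $\lambda^*$ lies in $\Omega$ and has $\|\nabla h\|\le\sigma$ throughout. Lemma 2 then gives $\lambda\in\Omega$ with $\|\lambda\|\le2R$ whose gradient $\zeta=\nabla h(\lambda)$ has norm at most $4\sigma$. We take $\sigma\le1/4$.

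*Step 3: Recovering forecasts.* Write $u_i=u_i(\lambda)$ and set $z_P=\psi(u_P)$. Then $(\mathbf Az-d)_a=\psi(u_a)+\zeta_a$.

All slopes of $\rho$ lie in $[\alpha,\beta]$, and $\rho(\varphi'(t))=t\varphi'(t)-\varphi(t)$. For $t\in I$ it follows that
$$\rho(\psi(t))\le\rho(\varphi'(t))+\sum_\gamma\frac{\eta\gamma}{\gamma-t}\le t\psi(t)-\varphi(t)+2\eta. \tag{5}$$

Within distance $1$ of $\psi(u_a)$, the slopes of $\rho$ are bounded in absolute value by some $\Lambda=2^{\rm poly}$ that does not depend on $\sigma$. Indeed, they are at most $\beta$ if $\beta$ is finite. If $\beta=\infty$, then $\psi(u_a)\le\psi(2R)$ and $\rho$ grows polynomially. The lower bound is symmetric.

Sum (5) over all $i$ and use $\sum_iu_i\psi(u_i)=\langle\lambda,d+\zeta\rangle$. Together with Lemma 1, this gives
$$\langle\lambda,d\rangle-\Phi(\lambda)\le F(d)\le\mathrm{loss}(z)\le\langle\lambda,d\rangle-\Phi(\lambda)+2\eta n+4\sigma(2R+m\Lambda).$$
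Choose $\sigma$ so that the gap is at most $2^{-\tau-1}$. Lemma 3 evaluates $\Phi(\lambda)$ and every vertex and edge forecast. Route forecasts are evaluated directly. ∎

### A.3 Hardness of Complete HFR

**Lemma 4 (Hard Route Sums).** *Fix a continuous semialgebraic function $g$ on $I$. Suppose that $I=\mathbb R$ and $g$ is not a polynomial, or that $g$ is not analytic at some $t_0\in I$. Then computing $Z_g(\lambda)$ to within $2^{-\tau}$ is #P-hard. This holds for series-parallel networks with one source that are covered by two routes, and with all $u_i(\lambda)$ in $I$ at distance $\Omega(1)$ from its finite endpoints.*

*Proof.* Given positive integers $a_0,\dots,a_\ell$, let $c_j$ count the sets $X\subseteq\{1,\dots,\ell\}$ with $\sum_{i\in X}a_i-a_0=j$. Computing $c_0$ is the #P-complete counting version of Subset Sum. Put $W=a_0+\dots+a_\ell$.

Take a path of constant length followed by $\ell$ diamonds in series, where a diamond consists of two parallel two-edge paths. For parameters $t$ and $H$, put weight $Ha_i$ on one edge of diamond $i$ and weight $-Ha_0$ on the source. Spread weight $t$ evenly over the edges of the initial path, and set all other weights to zero. Then $Z_g(\lambda)=\sum_jc_jg(t+Hj)$.

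Let $\Delta_\delta g(t)=g(t+\delta)-g(t)$. From $k+1$ such route sums we obtain $\sum_jc_j\Delta_\delta^kg(t+Hj)$. We will choose a constant $k$ and parameters for which
$$|\Delta_\delta^kg(t)|\ge2^{-\rm poly},\qquad |\Delta_\delta^kg(t+Hj)|\le2^{-\ell-2}|\Delta_\delta^kg(t)|\quad(0<|j|\le W). \tag{6}$$
Since $\sum_jc_j=2^\ell$, dividing by $\Delta_\delta^kg(t)$ and rounding then gives $c_0$.

We use Fréchet's theorem: a continuous function on $\mathbb R$ with $\Delta_\delta^k\equiv0$ for all $\delta>0$ is a polynomial.

*Case 1: $I=\mathbb R$ and $g$ is not a polynomial.* By (S1), there is a constant $k$ with $g^{(k)}(x)=O(1/|x|)$ as $|x|\to\infty$. Fix rationals $t$ and $\delta>0$ with $\Delta_\delta^kg(t)\ne0$. For $j\ne0$ and large $H$, we have $\Delta_\delta^kg(t+Hj)=O(1/H)$. So (6) holds with $H=2^{\ell+O(1)}$.

*Case 2: $g$ is not analytic at $t_0$.* By continuity, the two Puiseux series at $t_0$ have no negative powers and share their constant term. Let $\nu>0$ be the first exponent at which they fail to agree with a single ordinary power series. Then
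$$g(t_0+s)=\Pi(s)+\chi(s)+o(|s|^\nu),\qquad \chi(s)=c\,(s_+)^\nu+c'\,((-s)_+)^\nu,$$
where $\Pi$ is a polynomial of degree below $\nu$ and $\chi$ is not a polynomial.

Put $k=\lfloor\nu\rfloor+1$. By Fréchet's theorem and the homogeneity of $\chi$, some rational $\theta$ has $\Delta_1^k\chi(\theta)\ne0$. With $t=t_0+\theta\delta$,
$$\Delta_\delta^kg(t)=\delta^\nu\big(\Delta_1^k\chi(\theta)+o(1)\big)\qquad(\delta\to0).$$

Choose a rational $s_0>0$ such that $I$ contains $[-s_0,s_0]$ and $[t_0-s_0,t_0+s_0]$, and such that $|g^{(k)}(t_0+s)|=O(|s|^{-k})$ for $0<|s|\le s_0$. The last bound follows by differentiating the series. Put $H=s_0/(2W)$.

If $(|\theta|+k)\delta\le H/2$ and $0<|j|\le W$, all arguments of $\Delta_\delta^kg(t+Hj)$ lie on one side of $t_0$, at distance between $H/2$ and $s_0$. This difference is therefore $O((\delta/H)^k)$. Since $k>\nu$, some $\delta=2^{-O(\ell+\log W)}$ satisfies (6).

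A sufficiently long initial path, still of constant length, ensures $|\lambda_a|\le s_0$ for all $a$. By (S2), the algebraic number $t_0$ can be rounded in the queries. ∎

**Proof of Theorem 1(2).**

*Step 1: The optimal loss.* Since $\rho$ is not regular, Lemma 4 applies to $g=\varphi$. Let $(G,\lambda)$ be one of its instances. The function $\Phi$ is non-negative and at most $2^{\rm poly}$ on a ball of radius $\Omega(1/m)$ around $\lambda$. It therefore has a subgradient $d^*$ at $\lambda$ of norm at most $2^{\rm poly}$.

By Lemma 1, $d^*$ minimizes $h(d)=F(d)-\langle\lambda,d\rangle$, and the minimum is $-\Phi(\lambda)$. With an oracle for OPT, (E2) computes this minimum. Subtracting the $m$ terms $\varphi(-\lambda_a)$ from $\Phi(\lambda)$ gives $Z_\varphi(\lambda)$.

Each query $d$ can be realized with non-negative base forecasts. List two routes that cover $G$, give each a forecast of at least $\|d\|_\infty$, and set $\hat y_U=d+\mathbf A\hat y_{\mathcal P}$.

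*Step 2: The forecasts.* If $\rho$ is strictly convex and differentiable, then $\rho':\mathbb R\to I$ is a homeomorphism with inverse $\varphi'$. Lemma 4 applies to $g=\varphi'$. Take one of its instances and define $h$ and $d^*$ as above.

An oracle for the optimal vertex and edge forecasts gives the residuals $r=\tilde y_U-\hat y_U$. By Lemma 1 and (S2), it therefore approximates $\nabla h$.

At $d^*$ the residuals are $r_a^*=\varphi'(-\lambda_a)$. Keep the optimal route adjustments for $d^*$ fixed. For $\|\zeta\|\le1$, applying (S2) to $\rho'$ gives
$$h(d^*+\zeta)-h(d^*)\le\sum_a\big(\rho(r_a^*-\zeta_a)-\rho(r_a^*)+\rho'(r_a^*)\zeta_a\big)\le2^{\rm poly}\|\zeta\|^{1+1/C}.$$
So for any $\sigma=2^{-\rm poly}$, Lemma 2 applies with some $s=2^{-\rm poly}$. It returns $d$ such that $\lambda'=\nabla F(d)$ is within $4\sigma$ of $\lambda$.

For small $\sigma$, the function $\Phi$ is differentiable at $\lambda'$, and conjugacy gives $d=\nabla\Phi(\lambda')$. The source $o$ lies on every route, so
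$$d_o=Z_{\varphi'}(\lambda')-\varphi'(-\lambda'_o).$$
By (S2), $d_o+\varphi'(-\lambda_o)$ is within $2^{\rm poly}\sigma^{1/C}$ of $Z_{\varphi'}(\lambda)$, where the first factor does not depend on $\sigma$. Taking $\sigma$ small enough completes the reduction. ∎

### A.4 Non-Negative Reconciliation

**Proof of Theorem 2.**

*Step 1: The tractable case.* Suppose $\rho(x)=\beta x$ for $x\ge0$. Over non-negative flows $f$ and variables $x_P\ge0$ for $P\in K$, minimize
$$\beta\sum_{\text{sources }v}f_v+\sum_{P\in K}\rho(x_P-\hat y_P)+\sum_a\rho\Big(f_a+\sum_{P\in K,\,P\ni a}x_P-\hat y_a\Big).$$
Any non-negative reconciliation gives a feasible point of equal cost, by collecting the unlisted routes into $f$.

Conversely, decompose $f$ into at most $|E|$ routes and add them to $x$. Adding $t\ge0$ to any route raises that route's own loss term by at most $\beta t$. The resulting loss is thus at most the displayed cost, so the two optima agree.

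The program has polynomially many variables, and they can be bounded by $2^{\rm poly}$. Hence (E2) solves it.

*Step 2: The hard case.* Suppose $\rho$ is not linear on $[0,\infty)$. Then $\varphi$ does not vanish identically on $[0,\beta)$. Otherwise $\rho(x)\ge tx$ for all $0\le t<\beta$, which forces $\beta<\infty$ and $\rho(x)=\beta x$ for $x\ge0$. So $g(t)=\varphi(t_+)$ vanishes on $(\alpha,0]$ but not on all of $I$, and it is not analytic.

Repeat the proof of Theorem 1(2). For each query, make the forecasts on the two listed routes larger than the $2^{\rm poly}$ bound on optimal adjustments. Their non-negativity constraints are then redundant, and the oracle evaluates $F$ with $z_P\ge0$ imposed on exactly the unlisted routes. By Lemma 1, the conjugate of this function is $Z_g(\lambda)$ plus $m+2$ explicit terms. Step 1 of that proof therefore applies.

If $\rho$ is strictly convex and differentiable, then $\varphi'(0)=0$. So $g'(t)=\varphi'(t_+)$ is continuous and not analytic, and Step 2 applies as well. ∎

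### A.5 Relationship to MinT and Electrical Flows

**Lemma 5 (Route Averages).** *Let $\bar\lambda_a$ be the average of $\lambda(P)$ over the routes containing $a$. For every route $P$,*
$$\lambda(P)=\sum_{e\in P}\bar\lambda_e-\sum_{\text{inner }v\in P}\bar\lambda_v.$$

*Proof.* Let $\mathrm{in}(v)$ be the average weight of a path from a source to $v$, and $\mathrm{out}(v)$ that of a path from $v$ to a sink, both including $\lambda_v$. Any such prefix can be joined to any such suffix. Hence
$$\bar\lambda_v=\mathrm{in}(v)+\mathrm{out}(v)-\lambda_v,\qquad \bar\lambda_e=\mathrm{in}(v)+\lambda_e+\mathrm{out}(v')\quad\text{for }e=(v,v').$$
On substituting these into the right-hand side, the averages cancel at inner vertices. Finally, $\mathrm{in}(v)=\lambda_v$ at a source and $\mathrm{out}(v)=\lambda_v$ at a sink. ∎

**Proof of Theorem 3.**

*Step 1: Eliminating routes.* The range of $\mathbf A$ is the space of flows. Indeed, every column is a flow. Conversely, any flow becomes non-negative after adding a multiple of $\mathbf A\mathbf 1$, and it then decomposes into routes.

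For a flow $f$, the minimum-norm solution of $\mathbf Az=f$ lies in the row space of $\mathbf A$. So $z_P=\lambda(P)$ for some $\lambda$, and $\bar\lambda_a=f_a/N_a$. Lemma 5 gives
$$z_P=\sum_{e\in P}\frac{f_e}{N_e}-\sum_{\text{inner }v\in P}\frac{f_v}{N_v}.$$
Multiplying by $z_P$ and summing over routes yields
$$\|z\|^2=\sum_e\frac{f_e^2}{N_e}-\sum_{\text{inner }v}\frac{f_v^2}{N_v}.$$
Adding the strictly convex term $\sum_aw_a(f_a-d_a)^2$ proves part 1.

*Step 2: The Laplacian system.* Replace each vertex $v$ by an arc $(v^-,v^+)$ and each edge $(v,v')$ by an arc $(v^+,v'^-)$. Merge the nodes $v^-$ of all sources and the nodes $v^+$ of all sinks into one node. Flows are exactly the circulations of this graph.

If $R_v=0$, replace $f_v$ in the linear term by the sum over incoming edges, and contract the arc of $v$. These arcs form a matching, so contraction is a bijection on circulations.

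What remains is to minimize $f^\top\mathbf Rf-2c^\top f$ subject to $\mathbf Bf=0$, where $\mathbf R$ is positive diagonal and $\mathbf B$ is an incidence matrix. The solution is
$$f=\mathbf R^{-1}(c-\mathbf B^\top\pi),\qquad\text{where}\quad \mathbf L\pi=\mathbf B\mathbf R^{-1}c,\quad \mathbf L=\mathbf B\mathbf R^{-1}\mathbf B^\top.$$
This proves part 2.

*Step 3: Running time.* All $N_a$ are found in $O(m)$ operations by counting prefixes and suffixes. With unit weights, the remaining resistances lie in $[1/2,2]$. A contracted vertex has $N_v=1$ and hence one incoming edge, so $\|c\|\le2\|d\|$.

The solver of [15] returns $\tilde\pi$ with $\|\tilde\pi-\pi\|_{\mathbf L}\le\varepsilon\|\pi\|_{\mathbf L}$ in the stated time. The corresponding $\tilde f$ satisfies
$$\|\tilde f-f\|_{\mathbf R}=\|\tilde\pi-\pi\|_{\mathbf L}\le\varepsilon\|c\|_{\mathbf R^{-1}}=O(\varepsilon\|d\|).$$
Contracted vertices take the value of their incoming edge. Rescaling $\varepsilon$ proves part 3. ∎

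## Appendix B: Efficient Approximations

**Proof of Theorem 4.** Take $\rho(x)=|x|^p/p$. We may assume that $\varepsilon$ is below a small constant, and it suffices to prove the guarantees with $O(\varepsilon)$ in place of $\varepsilon$.

*Step 1: The distribution.* Choose a uniform edge, and then a uniform route through it, using path counts. Route $P$ has probability $\mu(P)=|E|^{-1}\sum_{e\in P}1/N_e$. Every $a\in P$ satisfies $1/N_a\le m\mu(P)$, because a vertex lies on at least as many routes as any incident edge.

Let $\Psi(\lambda)=\sum_P|\lambda(P)|^q$. Jensen's inequality gives $|\bar\lambda_a|^q\le\Psi(\lambda)/N_a$. The identity of Lemma 5 has at most $m$ terms, so
$$|\lambda(P)|^q\le m^{q+1}\mu(P)\Psi(\lambda). \tag{7}$$

*Step 2: Uniform approximation.* Draw $P_1,\dots,P_k$ independently from $\mu$. Put $\omega_j=1/(k\mu(P_j))$ and $\tilde\Psi(\lambda)=\sum_j\omega_j|\lambda(P_j)|^q$. For fixed $\lambda$, inequality (7) and the Chernoff bound give
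$$\Pr\big[|\tilde\Psi(\lambda)-\Psi(\lambda)|>\varepsilon\Psi(\lambda)\big]\le2\exp\big(-\varepsilon^2k/(3m^{q+1})\big).$$
The $\ell_q$ unit sphere of the row space of $\mathbf A$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^m$. For the stated $k$, the estimate holds on the whole net with probability at least $0.99$.

On this event, the maximum $M$ of the seminorm $\tilde\Psi^{1/q}$ on the sphere satisfies $M\le1+\varepsilon+\varepsilon M$. Its minimum is at least $1-\varepsilon-\varepsilon M$. Thus $\tilde\Psi=(1\pm O(\varepsilon))\Psi$ for all $\lambda$.

*Step 3: Returning to forecasts.* Define
$$Q(f)=\min\Big\{\sum_P\rho(z_P):\mathbf Az=f\Big\},\qquad \tilde Q(f)=\min\Big\{\sum_j\omega_j\rho(\xi_j):\sum_j\omega_j\xi_j\mathbf 1_{P_j}=f\Big\}.$$
These are closed convex functions with conjugates $\Psi/q$ and $\tilde\Psi/q$. Conjugation reverses inequalities and sends $c\Psi/q$ to $c^{1-p}Q$ for $c>0$. Hence $\tilde Q=(1\pm O(\varepsilon))Q$.

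We have $\mathrm{OPT}=\min_f\big(Q(f)+\sum_a\rho(f_a-d_a)\big)$. Replacing $Q$ by $\tilde Q$ changes this objective by a factor $1\pm O(\varepsilon)$ at every $f$. The result is an explicit convex program in $\xi\in\mathbb R^k$, with a minimizer of norm at most $2^{\rm poly}$.

If $d=0$, the base forecasts are already coherent. Otherwise, in any reconciliation, some series must move by at least $\|d\|_\infty/n$, so $\mathrm{OPT}\ge2^{-\rm poly}$. Then (E2) solves the sampled program to relative accuracy $\varepsilon$ in polynomial time. We return its value and the forecasts $\tilde y_U=\mathbf A\hat y_{\mathcal P}+f$. ∎
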